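# Measuring the Value of Equivalent Experiments via Information Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The do-calculus can make exponentially many experiments $\mathrm{do}(x,\mathbf z)$ equivalent to $\mathrm{do}(x)$ for an outcome $Y$. Yvernes et al. (2026) proposed choosing among equivalent experiments for statistical efficiency. We determine how far this idea can be taken when a single treatment is set and all observed variables are recorded.

For linear Gaussian models with hidden confounding and a treatment of bounded second moment, we compute the infimum of the Cramér–Rao bound over all mixtures of these experiments. If the values $\mathbf z$ may be arbitrarily large, $1+\lceil\log_2L\rceil$ experiments approach this infimum. Here $L$ counts the vertices of a longest directed path among the variables that may be added to the intervention. The count is tight up to one, since $\log_2L$ experiments can be worse by an arbitrary factor. The bound of the best single experiment is NP-hard to approximate, even with known parameters. For designs fixed independently of the parameters, and for unbiased estimation in discrete models, we construct graphs in which a constant fraction of all equivalent experiments is needed.

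## 1 Introduction

The do-calculus (Pearl, 2009) proves equalities between interventional distributions. Yvernes et al. (2026) organized these equalities into a *derivation graph*. They showed that equivalent expressions are at most four rule applications apart, and that an equivalence class can be exponentially large. They also suggested using the class to select a statistically efficient experiment, but did not analyze this suggestion. We ask how much can be gained in this way, and how many members of the class are needed.

It is not obvious that anything can be gained, because the outcome has the same law in all these experiments. For this reason Lee and Bareinboim (2018) keep only minimal intervention sets in causal bandits. However, the law of the other variables does change.

**Example 1.** Consider the graph $Y\leftarrow X\to W\to C$, with bidirected edges between all pairs among $Y,W,C$. Let
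$$Y=\tau X+\upsilon,\qquad W=X+\omega,\qquad C=W+\upsilon+\eta\zeta,$$
where $\upsilon,\omega,\zeta$ are independent standard normal variables and $X$ is set to $\pm1$. The experiments $\mathrm{do}(x)$, $\mathrm{do}(x,w)$, $\mathrm{do}(x,c)$ and $\mathrm{do}(x,w,c)$ are equivalent for $Y$.

Setting $W=0$ guarantees that $C$ does not respond to $X$, so $C$ can be used to remove noise from $Y$. The Cramér–Rao bound for $\tau$ is then $\eta^2/(1+\eta^2)$. In the other three experiments it is $1$, because every variable that is not set has an unconstrained slope on $X$.

Work on efficient causal estimation usually fixes the data source and compares estimators (Rotnitzky and Smucler, 2020; Henckel et al., 2022; Nabi et al., 2026). Work on choosing experiments has studied the cost of identification (Akbari et al., 2022), the tightening of bounds under a budget (Maringgele and Etesami, 2026), and cost-aware front-door designs (Mareis and Drton, 2026). In our problem every candidate already identifies the effect, and all candidates cost the same.

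We borrow several ideas. The gain in Example 1 is that of seemingly unrelated regressions (Zellner, 1962) and negative controls (Gagnon-Bartsch and Speed, 2012). Subtracting known effects is the auxiliary-variable device of Chen et al. (2016). Logarithmic families of experiments come from causal discovery (Eberhardt et al., 2005; Hyttinen et al., 2013). The *pair condition*, and the absorption of an untested edge into the error covariance, appear in Hyttinen et al. (2012). Those discovery results concern recovering a whole model, whereas we estimate one identified effect in a known graph.

Our contributions are the following. The first three concern the Cramér–Rao bound in linear Gaussian models.

- We compute the best bound offered by the equivalent experiments that set the treatment. With arbitrarily large interventions, $1+\lceil\log_2L\rceil$ of them approach it, and $1+\lfloor\log_2L\rfloor$ can be necessary.
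- We prove that the bound of the best single experiment is NP-hard to approximate within exponential factors.
- We show that every design fixed in advance can lose a factor arbitrarily close to half the number of equivalent experiments. This is tight up to a factor of two.
- We construct a discrete model in which one eighth of all equivalent experiments are needed for an unbiased estimator to have variance $o(1/N)$ from $N$ samples.

Section 2 gives the notation and Section 3 the optimal bound. Section 4 studies how to reach it, Section 5 gives the exponential lower bounds, and Section 6 concludes. Proofs are in the Supplementary Materials.

## 2 Preliminaries

**Graphs.** Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on $n$ vertices, with a treatment $X$ and an outcome $Y$. A *side variable* is a vertex other than $X$ that is not an ancestor of $Y$ in $\mathcal G_{\overline X}$. Each vertex counts as its own ancestor. We write $\mathbf J$ for the set of side variables. The *side depth* $L$ is the largest number of vertices on a directed path inside $\mathbf J$, with $L=1$ if $\mathbf J=\emptyset$.

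**Interventions and Do-Calculus.** Two expressions are *equivalent* if a sequence of valid do-calculus rules transforms one into the other (Yvernes et al., 2026). A variable is *free* in an experiment if it is not set. All our experiments set $X$, so in statistical statements we delete the edges with an arrowhead at $X$. Every child of a side variable is then a side variable.

**Linear Gaussian Models.** Except in Section 5.2, each $V\ne X$ satisfies
$$V=\sum_{U\to V}\Lambda_{VU}U+\varepsilon_V .$$
The vector $\varepsilon$ is centered Gaussian with positive definite covariance $\Omega$, whose off-diagonal entries vanish outside the bidirected edges. The parameter is $\theta=(\Lambda,\Omega)$, and edge coefficients may be zero. The target is the total effect $\tau(\theta)$, defined by $\mathbb E[Y\mid\mathrm{do}(x)]=\tau x$.

## 3 Equivalent Experiments and the Pruned Graph

We first describe the experiments to be compared.

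**Proposition 1.** *Let $\mathbf Z$ be disjoint from $\{X,Y\}$. Then $P(y\mid\mathrm{do}(x,\mathbf z))$ is equivalent to $P(y\mid\mathrm{do}(x))$ if and only if $\mathbf Z\subseteq\mathbf J$.*

We therefore call the $2^{|\mathbf J|}$ subsets of $\mathbf J$ the *equivalent experiments*.

**Definition 1 (Designs).** A *design* $\xi$ is a law on triples $(\mathbf Z,x,\mathbf z)$ with $\mathbf Z\subseteq\mathbf J$, $\mathbb E x^2\le1$ and $\mathbb E\|\mathbf z\|^2<\infty$. A sample consists of such a triple and the values of all free variables under $\mathrm{do}(x,\mathbf z)$.

The entries of $\mathbf z$ are the *doses*. The *size* of $\xi$ is the number of sets $\mathbf Z$ with positive probability. The *knock-out* $\kappa_{\mathbf Z}$ always sets $\mathbf Z$ to zero and sets $X$ to a uniform sign. The *direct design* is $\kappa_\emptyset$.

Let $I_\xi(\theta)$ be the Fisher information of one sample. We measure a design by
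$$v(\xi,\theta)=\sup_h\frac{(h^\top\nabla\tau(\theta))^2}{h^\top I_\xi(\theta)h},\qquad \text{with } 0/0=0 .$$
This is the Cramér–Rao bound: an unbiased estimator from $N$ independent samples has variance at least $v/N$. It is attained asymptotically in regular models. Our linear results concern $v$ itself, and we do not claim that it is attained at singular parameters.

**Definition 2 (Pruned graph).** The graph $\mathcal G^\circ$ is obtained by deleting every directed edge that leaves $\mathbf J$. We write $v^*(\theta)$ for the bound of the direct design in the model of $\mathcal G^\circ$, evaluated at the remaining entries of $\theta$.

**Theorem 1.** *For every ADMG, every $\theta$ and every design $\xi$, we have $v(\xi,\theta)\ge v^*(\theta)$.*

Thus extra interventions can at best remove the cost of not knowing the coefficients between side variables. If $L=1$, there are no such coefficients and the direct design is optimal. A single experiment is also optimal in the situation of Example 1.

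**Corollary 1.** *Suppose that $X$ is the only parent of $Y$ and that $Y$ has no children. Let $\mathbf Z$ consist of the other children of $X$. Then, for every $\theta$,*
$$v(\kappa_{\mathbf Z},\theta)=v^*(\theta)=\operatorname{Var}(\varepsilon_Y\mid\varepsilon_{\mathbf J\setminus\mathbf Z}).$$

## 4 Combining and Selecting Equivalent Experiments

In general, no single experiment comes close to $v^*$. We now determine how many have to be combined.

### 4.1 Logarithmically Many Experiments Suffice

**Theorem 2.** *For every ADMG there are designs $\xi_\rho$, $\rho\ge2$, which depend only on the graph and on $\rho$, with the following properties. They are supported on one family of at most $1+\lceil\log_2L\rceil$ experiments, and their doses lie in $[-\rho,\rho]$. For every $\theta$ there is $c(\theta)<\infty$ such that*
$$v(\xi_\rho,\theta)\le v^*(\theta)+c(\theta)/\rho .$$
*In particular, $\inf_\xi v(\xi,\theta)=v^*(\theta)$.*

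These designs spend most samples on the direct experiment. The other samples use large doses to measure the coefficients between side variables.

### 4.2 A Matching Lower Bound

**Theorem 3.** *For every $L\ge2$ there is an ADMG with $3L+4$ vertices and side depth $L$ with the following property. For every $\epsilon>0$ there is $\theta$ such that $v^*(\theta)\le\epsilon$, while $v(\xi,\theta)\ge1/4$ for every design $\xi$ of size at most $\log_2L$.*

The design in this statement may depend on $\theta$ and may use any doses. When $L$ is a power of two, Theorems 2 and 3 match exactly. Over graphs with $n$ vertices, the worst-case number of experiments is $\log_2n+O(1)$.

In the model we construct, regressing $Y$ on $X$ has asymptotic variance $1$. So $\log_2L$ experiments gain at most a factor of four, although the available gain is arbitrarily large.

### 4.3 Hardness of Selecting One Experiment

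One might still want the best single experiment. It cannot be approximated efficiently unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.** *Fix an integer $a\ge1$. Given an ADMG with $n$ vertices and side depth at most $2$, together with a rational $\theta$, it is NP-hard to distinguish between the following cases:*

- *some knock-out has $v\le2^{-n^a}$;*
- *every design of size one has $v\ge1/2$.*

On the same graphs, Theorem 2 gives two experiments whose combination approaches the optimum as the doses grow.

## 5 Exponential Lower Bounds

Theorem 2 relies on linearity, and on doses that are large relative to the unknown parameters. We show that neither assumption can be dropped.

### 5.1 Designs Fixed in Advance

Suppose that the design, including its doses, is chosen from the graph alone and is not adapted to the data. The uniform mixture of all knock-outs has information at least $2^{-|\mathbf J|}I_{\kappa_{\mathbf Z}}$ for each $\mathbf Z$. It therefore loses at most a factor $2^{|\mathbf J|}$ against the best knock-out. In the worst case, no fixed design improves on this guarantee by more than a factor of two.

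**Theorem 5.** *For every $m\ge1$ there is an ADMG with $2m+3$ vertices and $2^{m+1}$ equivalent experiments such that every design $\xi$ satisfies*
$$\sup_\theta\ \frac{v(\xi,\theta)}{\min_{\mathbf Z}v(\kappa_{\mathbf Z},\theta)}\ \ge\ 2^m .$$

### 5.2 Discrete Models

Without linearity, exponentially many experiments can be needed in a single model. We fix finite state spaces and estimate $\psi=\mathbb E[Y\mid\mathrm{do}(x)]$. An estimator is *unbiased* if it is unbiased in every structural causal model (SCM) of the graph on these state spaces. We do not assume positivity.

**Theorem 6.** *For every $m\ge1$ there is an ADMG with $m+5$ vertices, side depth $2$ and $2^{m+3}$ equivalent experiments, and a discrete SCM $\mathcal M$, with the following properties.*

1. *For a suitable family of $2^m$ equivalent experiments and $N_0\ge2$ samples from each, some unbiased estimator has variance $1/(N_0(N_0-1))$ in $\mathcal M$.*
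2. *Every unbiased estimator based on $N$ independent samples from fewer than $2^m$ equivalent experiments has variance at least $2^{-m}/N$ in $\mathcal M$, whatever values are assigned in these experiments.*

Omitting any one member of the family thus changes the order of the variance from $N^{-2}$ to $N^{-1}$.

## 6 Conclusion and Perspectives

Equivalent experiments can differ arbitrarily in efficiency, but selecting one of them is neither sufficient nor tractable in general. In linear Gaussian models with unrestricted doses, their full value is given by the pruned graph and is approached by logarithmically many experiments. With fixed designs or discrete variables, a constant fraction of them may be needed.

Two questions remain open. The first is how many experiments a linear model requires when doses are bounded and the design may depend on $\theta$. The second is how Theorem 1 changes if one admits equivalent expressions $P(y\mid\mathrm{do}(\mathbf z),x)$ in which the treatment is only observed.

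# Supplementary Materials

Throughout, the variables $\mu,\omega,\upsilon,\zeta$, with any indices, are independent and standard normal, and $\eta>0$. An edge that does not appear in the equations of a model has coefficient zero in that model.

## A Proofs of the Results of Section 3: Equivalent Experiments and the Pruned Graph

We use two standard facts about Fisher information.

**Lemma A.**

1. *Let $\xi$ be a knock-out and $\phi$ a polynomial in the sample. If $\theta'\mapsto\mathbb E_{\theta'}\phi$ has gradient $\nabla\tau(\theta)$ at $\theta$, then $v(\xi,\theta)\le\operatorname{Var}_\theta\phi$.*
2. *Let $\xi$ be any design, and let $\theta_t$ be a smooth curve with $\theta_0=\theta$ and $\frac{d}{dt}\tau(\theta_t)|_{t=0}=1$. Suppose that a sample under $\theta_t$ has the law of $f(U,g+t\delta(U))$. Here $f$ and the law of $U$ do not depend on $t$, and $g$ is a standard normal vector independent of $U$. Then $v(\xi,\theta)\ge1/\mathbb E\|\delta\|^2$.*

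*Proof.* For the first claim, $h^\top\nabla\tau$ is the covariance of $\phi$ with the score in direction $h$, and we apply Cauchy–Schwarz. For the second, the pair $(U,g+t\delta(U))$ has information $\mathbb E\|\delta\|^2$ about $t$. Applying $f$ cannot increase it. ∎

Taking $\phi=X(Y-\tau(\theta)X)$ shows that the direct design has $v\le\operatorname{Var}(Y\mid\mathrm{do}(x))$ in every graph. In particular $v^*<\infty$.

**Proof of Proposition 1.** Let $\mathbf Z\subseteq\mathbf J$. In $\mathcal G_{\overline X\,\overline{\mathbf Z}}$, a path that is active given $X$ has no collider, because $X$ has no incoming edge. An active path from $\mathbf Z$ to $Y$ would therefore be directed, and no such path exists. Hence Rule 3 removes $\mathrm{do}(\mathbf z)$.

If $\mathbf Z\not\subseteq\mathbf J$, some directed path from $\mathbf Z$ to $Y$ meets $\mathbf Z\cup\{X\}$ only at its first vertex. In a model that copies values along this path, $P(y\mid\mathrm{do}(x,\mathbf z))$ depends on $\mathbf z$. By soundness of the do-calculus, the expressions are not equivalent. ∎

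**Proof of Theorem 1.** Let $\mathcal H$ be the space of directions that do not change the coefficients of edges leaving $\mathbf J$. Fix $h\in\mathcal H$ and consider the line $\theta+th$. For each free variable $V$, put
$$V^\circ=V-\sum_{U\in\mathbf J}\Lambda_{VU}U .$$
Given $(\mathbf Z,x,\mathbf z)$, this transformation is invertible and does not depend on $t$.

Variables outside $\mathbf J$ have no parent in $\mathbf J$. They are therefore unchanged by the transformation and unaffected by $\mathbf z$. So the variables $V^\circ$ satisfy the structural equations of $\mathcal G^\circ$. The transformed sample is a sample from $\mathrm{do}(x)$ in $\mathcal G^\circ$ with the coordinates $\mathbf Z$ erased.

The complete sample in $\mathcal G^\circ$ is Gaussian, with mean linear in $x$ and covariance independent of $x$. Its information about $t$ has the form $a+bx^2$ with $a,b\ge0$. Hence $h^\top I_\xi h\le a+b$, with equality for the direct design.

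The effect $\tau$ is the same in both graphs. Writing $I_0$ for the information of the direct design in $\mathcal G$, we obtain
$$v(\xi,\theta)\ \ge\ \sup_{h\in\mathcal H}\frac{(h^\top\nabla\tau)^2}{h^\top I_0h}\ =\ v^*(\theta).\tag{1}$$
∎

**Proof of Corollary 1.** Put $\mathbf F=\mathbf J\setminus\mathbf Z$. Write $\varepsilon_Y-\mathbb E[\varepsilon_Y\mid\varepsilon_{\mathbf F}]=w^\top\varepsilon$, and let $s=w^\top\Omega w$ be its variance.

Under $\kappa_{\mathbf Z}$ and any parameter, the vector $\mathbf F$ is an invertible linear function of $\varepsilon_{\mathbf F}$. Choose $b$ such that $b^\top\mathbf F=\mathbb E[\varepsilon_Y\mid\varepsilon_{\mathbf F}]$ at $\theta$. Then $\phi=X(Y-\tau(\theta)X-b^\top\mathbf F)$ has mean $\tau(\theta')-\tau(\theta)$ under $\theta'$ and variance $s$ under $\theta$. Lemma A gives $v(\kappa_{\mathbf Z},\theta)\le s$.

The vector $h=\Omega w/s$ vanishes on $\mathbf F$ and equals $1$ at $Y$. It is therefore a valid perturbation of the edges leaving $X$, and it changes $\tau$ at rate $1$. Its information in $\mathcal G^\circ$ is $h^\top\Omega^{-1}h=1/s$. Thus $v^*\ge s$, and Theorem 1 completes the proof. ∎

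## B Proofs of the Results of Section 4: Combining and Selecting Equivalent Experiments

### B.1 Logarithmically Many Experiments Suffice

**Proof of Theorem 2.** If $L=1$, take the direct design. Otherwise put $r=\lceil\log_2L\rceil$.

**First step: the design.** For $V\in\mathbf J$, let $\ell(V)\in\{0,\dots,L-1\}$ be the number of edges of a longest directed path starting at $V$. For $1\le k\le r$, let $\mathbf Z_k$ contain the side variables whose label $\ell$ has $k$-th binary digit $1$.

If $U\to V$ leaves $\mathbf J$, then $\ell(U)>\ell(V)$. So some $\mathbf Z_k$ contains $U$ but not $V$. This is the pair condition.

With probability $1-1/\rho$, the design $\xi_\rho$ follows the direct design. With probability $1/(r\rho)$ for each $k$, it sets $x=0$ and gives $\mathbf Z_k$ independent uniform doses $\pm\rho$.

**Second step: the extra information.** In experiment $\mathbf Z_k$, the free variables have a law $\mathcal N(B_k\mathbf z,\Sigma_k)$. Let $\dot B_k$ be the derivative of $B_k$ in direction $h$. Define a positive semidefinite matrix $K$ by
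$$h^\top Kh=\sum_k\operatorname{tr}\bigl(\dot B_k^\top\Sigma_k^{-1}\dot B_k\bigr).$$
Keeping only the information carried by the means of these experiments gives
$$I_{\xi_\rho}\succeq(1-1/\rho)I_0+(\rho/r)K.\tag{2}$$

We claim that $\ker K=\mathcal H$. The entries of $B_k$ are sums of products of coefficients along paths inside $\mathbf J$, so $\mathcal H\subseteq\ker K$.

Conversely, let $h\notin\mathcal H$. Among the edges leaving $\mathbf J$ that $h$ perturbs, choose $U\to V$ with $\ell(U)-\ell(V)$ minimal. Choose $k$ with $U\in\mathbf Z_k$ and $V\notin\mathbf Z_k$. The entry $(V,U)$ of $B_k$ is $\Lambda_{VU}$ plus products along longer paths from $U$ to $V$. Every edge of such a path has a smaller label difference and is not perturbed. Hence $\dot B_k\ne0$, which proves the claim.

**Third step: the bound.** By (1) and $v^*<\infty$, there is $a\in\mathcal H$ with $h^\top\nabla\tau=h^\top I_0a$ for all $h\in\mathcal H$, and $a^\top I_0a=v^*$. The vector $\nabla\tau-I_0a$ is orthogonal to $\ker K$, so it equals $Kb$ for some $b$. Cauchy–Schwarz and (2) give, for all $h$,
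$$(h^\top\nabla\tau)^2=(h^\top I_0a+h^\top Kb)^2\le\Bigl(\frac{v^*}{1-1/\rho}+\frac{r\,b^\top Kb}{\rho}\Bigr)\,h^\top I_{\xi_\rho}h .$$
The theorem follows with $c(\theta)=2v^*+r\,b^\top Kb$. ∎

### B.2 A Matching Lower Bound

The next two proofs share a template. There are $q$ mediators $M_i$, which are exactly the children of $X$ and exactly the parents of $Y$. They have no other parents and no bidirected edges. All pairs in $\mathbf J\cup\{Y\}$ are joined by bidirected edges. At the parameter $\theta$,
$$M_i=X+\mu_i,\qquad Y=\upsilon .$$
Let $\alpha_i$ and $\beta_i$ be the coefficients of $X\to M_i$ and $M_i\to Y$. Then $\tau=\sum_i\alpha_i\beta_i$, and $\nabla\tau=\sum_i\nabla\beta_i$ at $\theta$.

**Lemma B.** *Consider a knock-out in this template. Suppose that for each $i$ there is a linear function $R_i$ of the sample such that:*

- *under $\theta$, $R_i$ has law $\mathcal N(0,\eta^2)$ and is independent of $(X,\mathbf M)$;*
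- *under every $\theta'$, $\mathbb E[R_i\mid X,\mathbf M]=\sum_lc_{il}(\theta')M_l$ with $c_{ii}=\beta_i$.*

*Then $v\le q^2\eta^2$.*

*Proof.* Let $\phi=\sum_i(M_i-X)R_i$. Each term has variance $\eta^2$, so $\operatorname{Var}\phi\le q^2\eta^2$. Moreover,
$$\mathbb E_{\theta'}\phi=\sum_{i,l}c_{il}(\theta')\,\mathbb E_{\theta'}[(M_i-X)M_l].$$
At $\theta$, every $c_{il}$ vanishes and the last expectation equals $\mathbf 1[i=l]$. The gradient is therefore $\sum_i\nabla\beta_i$, and Lemma A applies. ∎

**Proof of Theorem 3.**

**First step: the model.** Take mediators $M_0,\dots,M_L$ and side variables $W_1,\dots,W_L$ and $C_0,\dots,C_L$. Add to the template the edges
$$M_i\to W_i\ \ (i\ge1),\qquad W_i\to W_j\ \ (i<j),\qquad M_i\to C_k\ \ (i\ne k).$$
The graph has $3L+4$ vertices and side depth $L$. Complete $\theta$ by
$$W_j=M_j+\omega_j,\qquad C_k=\upsilon-\sum_{j>k}\omega_j+\eta\zeta_k .$$
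The error covariance is positive definite.

**Second step: $v^*$ is small.** Let
$$R_k=Y-C_k-\sum_{j>k}(W_j-M_j).$$
At $\theta$ this equals $-\eta\zeta_k$. In $\mathcal G^\circ$, neither $C_k$ nor any $W_j$ with $j>k$ is a descendant of $M_k$. Lemma B therefore applies to the direct design in $\mathcal G^\circ$. It gives $v^*\le(L+1)^2\eta^2$, which is at most $\epsilon$ for small $\eta$.

**Third step: small designs.** Let $\xi$ have size $r$ with $2^r\le L$. The *pattern* of $W_j$ is the set of experiments of $\xi$ in which it is free. There are only $2^r-1<L$ nonempty patterns, so one of two cases occurs:

- some $W_j$ is never free, and we put $i=0$;
- some $W_i$ and $W_j$ with $1\le i<j$ have the same pattern.

Define $\theta_t$ by giving coefficient $t$ to $M_i\to Y$ and to $M_i\to C_k$ for all $k\ge j$. These edges exist because $i<j$. In the second case, also give coefficient $t$ to $W_i\to W_j$, and replace the error of $W_j$ by $\omega_j-t\omega_i$. The bidirected edges allow this change, and $\tau(\theta_t)=t$.

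Whenever $W_j$ is free, we are in the second case and $W_i$ is free too. Then
$$W_j=M_j+t(M_i+\omega_i)+\omega_j-t\omega_i=M_j+\omega_j+tM_i .$$
So, among the free variables, $Y$, $W_j$ and the $C_k$ with $k\ge j$ move by $tM_i$, and the others do not move.

This is exactly the result of adding $tM_i$ to both $\upsilon$ and $\omega_j$ under $\theta$, since the two additions cancel in $C_k$ for $k<j$. Apply Lemma A with $U=(\mathbf Z,x,\mathbf z,\mu)$. We have $\mathbb E\|\delta\|^2=2\,\mathbb EM_i^2\le4$, so $v(\xi,\theta)\ge1/4$. ∎

### B.3 Hardness of Selecting One Experiment

**Proof of Theorem 4.** We reduce from satisfiability. Take a CNF formula with $q$ clauses, none of which contains both a variable and its negation.

Use the template with one mediator $M_c$ for each clause $c$. There is a side variable $A_p$ for each propositional variable $p$, and a side variable $B_{p,c}$ for each occurrence $\neg p\in c$. Add the edges
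$$M_c\to A_p\ \ \text{unless } c \text{ contains the positive literal } p,$$
$$M_{c'}\to B_{p,c}\ \ (c'\ne c),\qquad A_p\to B_{p,c}.$$
The side depth is at most $2$. With $\eta=2^{-n^a}/q$, complete $\theta$ by
$$A_p=\sum_{c\ni\neg p}M_c+\upsilon+\eta\zeta_p,\qquad B_{p,c}=\upsilon+\eta\zeta_{p,c}.$$
This instance can be computed in polynomial time.

**Satisfiable formulas.** Fix a satisfying assignment and knock out the $A_p$ with $p$ false. For each clause $c$, choose a true literal.

- If it is $p$, put $R_c=Y-A_p+\sum_{c'\ni\neg p}M_{c'}$. The variable $A_p$ is free and does not have $M_c$ as a parent. The clause $c$ does not occur in the sum.
- If it is $\neg p$, put $R_c=Y-B_{p,c}$. The only directed path from $M_c$ to $B_{p,c}$ passes through $A_p$, which is set to zero.

In both cases $R_c$ satisfies the conditions of Lemma B. Hence $v\le q^2\eta^2\le2^{-n^a}$.

**Unsatisfiable formulas.** Consider any design of size one, and declare $p$ true when $A_p$ is free. Some clause $c$ is false. Thus $A_p$ is set for each positive literal $p\in c$, and it is free for each $\neg p\in c$.

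Define $\theta_t$ by adding $t$ to the coefficient of every edge leaving $M_c$. Also, for each $\neg p\in c$, use the equation
$$B_{p,c}=s\Bigl(A_p-\sum_{c'\ni\neg p,\ c'\ne c}M_{c'}\Bigr)+\bigl(\varepsilon_{B_{p,c}}-s\,\varepsilon_{A_p}\bigr),\qquad s=\frac t{1+t}.$$
This uses only edges of the graph, and $\tau(\theta_t)=t$.

Since $A_p$ is free, the first bracket equals $(1+t)M_c+\varepsilon_{A_p}$. Hence $B_{p,c}=tM_c+\varepsilon_{B_{p,c}}$. Every other free variable of $\mathbf J\cup\{Y\}$ is a child of $M_c$ and also moves by $tM_c$.

The sample is therefore obtained from $\theta$ by adding $tM_c$ to $\upsilon$. Lemma A gives $v\ge1/\mathbb EM_c^2\ge1/2$. ∎

## C Proofs of the Results of Section 5: Exponential Lower Bounds

### C.1 Designs Fixed in Advance

**Proof of Theorem 5.** The vertices are $X,Y,C$ and $M_i,W_i$ for $1\le i\le m$. The edges are
$$X\to Y,\qquad X\to M_i\to Y,\qquad M_i\to W_i\to C,\qquad W_i\to W_j\ \ (i<j),$$
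together with $Y\leftrightarrow C$ and $W_i\leftrightarrow C$. The side variables are $C$ and the $W_i$. For $S\subseteq\{1,\dots,m\}$, write $\mathbf W_S=\{W_i:i\in S\}$.

**First step: the model.** Fix $\xi$. Since $\mathbb Ex^2\le1$, some $S$ satisfies $\mathbb E\bigl[x^2\,\mathbf 1[\mathbf Z=\mathbf W_S]\bigr]\le2^{-m}$. For $\lambda>0$, define $\theta$ by
$$M_i=X+\mu_i/\lambda,\qquad W_i=\lambda M_i-\sum_{j\in S,\ j<i}W_j+\omega_i\qquad(i\in S),$$
$$M_i=\mu_i,\qquad W_i=\omega_i\qquad(i\notin S),$$
$$Y=\upsilon,\qquad C=\upsilon-\sum_{i\notin S}\omega_i+\eta\zeta .$$

**Second step: one good knock-out.** Knock out $\mathbf W_S$ and let $\phi=X\bigl(Y-C-\sum_{i\notin S}W_i\bigr)$. Its variance at $\theta$ is $\eta^2$.

Under $\theta'$, its mean is $\tau(\theta')$ minus the effect of $X$ on $C+\sum_{i\notin S}W_i$. Every path contributing to this effect begins with $X\to M_i\to W_i$ for some $i\notin S$. Both of these coefficients vanish at $\theta$, so the effect has zero gradient there. Lemma A gives $v(\kappa_{\mathbf W_S},\theta)\le\eta^2$.

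**Third step: the design $\xi$.** Define $\theta_t$ by giving coefficient $t$ to $X\to Y$ and coefficient $t/\lambda$ to $W_i\to C$ for $i\in S$. Then $\tau(\theta_t)=t$, and $Y$ moves by $tX$. If $C$ is free, it moves by $tH$, where $H=\lambda^{-1}\sum_{i\in S}W_i$.

Suppose that some member of $\mathbf W_S$ is free, and let $W_i$ be the last such member. Its equation gives $\sum_{j\in S,\ j\le i}W_j=\lambda X+\mu_i+\omega_i$. Thus $H=X+Q/\lambda$, where $Q$ is $\mu_i+\omega_i$ plus the doses of the later members of $\mathbf W_S$. If no member is free, then $H=Q/\lambda$, where $Q$ is the sum of their doses. Altogether $\mathbb EQ^2\le2+m\,\mathbb E\|\mathbf z\|^2$, a bound that does not depend on $\lambda$ or $\eta$.

We reproduce these movements under $\theta$ by shifting the noise. Always add $tX$ to $\upsilon$ and $tQ/(\lambda\eta)$ to $\zeta$. This suffices if $C$ is set or if some member of $\mathbf W_S$ is free. Otherwise $C$ must still be lowered by $tX$, and there are two cases:

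- if some $W_i$ with $i\notin S$ is set, add $tX$ to one such $\omega_i$, which now enters only $C$;
- if not, then $\mathbf Z=\mathbf W_S$, and we subtract $tX/\eta$ from $\zeta$.

All these shifts are functions of $U=(\mathbf Z,x,\mathbf z,\mu,\omega_S)$, which is independent of the shifted variables. By the triangle inequality,
$$\eta\,\bigl(\mathbb E\|\delta\|^2\bigr)^{1/2}\le\bigl(2\eta^2+2^{-m}\bigr)^{1/2}+\lambda^{-1}\bigl(\mathbb EQ^2\bigr)^{1/2}.$$
By Lemma A and the second step, the ratio in the theorem is at least the inverse square of the right-hand side. This tends to $2^m$ as $\eta\to0$ and $\lambda\to\infty$. ∎

### C.2 Discrete Models

**Proof of Theorem 6.** The vertices are $X,Y,A,B,T$ and $W_1,\dots,W_m$. The directed edges are $X\to Y$ and $W_i\to A$. Bidirected edges join all pairs in $\{Y,A,T,W_1,\dots,W_m\}$, and there is one further edge $Y\leftrightarrow B$. All vertices except $X$ and $Y$ are side variables.

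Let $T^*$ be a uniform subset of $\{1,\dots,m\}$, and let $a,b,u_1,\dots,u_m$ be uniform signs, all independent. The exogenous variable $(T^*,a,u)$ is shared by the bidirected clique, and $b$ is shared by $Y$ and $B$. The model $\mathcal M$ has $T=T^*$, $B=b$, $Y=ab$, and
$$W_i=\begin{cases}-1&\text{if }i\in T^*,\\ u_i&\text{otherwise,}\end{cases}\qquad A=\begin{cases}a\prod_{i\notin T^*}u_i&\text{if }W_i=1\text{ for all }i\in T^*,\\ 0&\text{otherwise.}\end{cases}$$

**First claim.** For each $S\subseteq\{1,\dots,m\}$, use the experiment that sets $X=x$ and $\mathbf W_S=\mathbf 1$. Write $\mathbb E_S$ for its expectation, and put
$$F_S=\mathbf 1[T=S]\;A\prod_{i\notin S}W_i .$$
In every SCM of the graph, $(Y,T)$ has the same law in all these experiments, and $B$ is independent of $F_S$. Therefore
$$\psi=\sum_S\Bigl(\mathbb E_S\bigl[Y\,\mathbf 1[T=S]-F_SB\bigr]+\mathbb E_S[F_S]\,\mathbb E_S[B]\Bigr).$$
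Estimate the first term by a sample mean. Estimate the second by averaging $F_S^{(k)}B^{(l)}$ over ordered pairs of distinct samples $k,l$. The resulting estimator is unbiased.

In $\mathcal M$ we have $F_S=a\,\mathbf 1[T=S]$, so the sample mean is identically zero. The $N_0(N_0-1)$ products are centered and uncorrelated, each with variance $2^{-m}$. Summing over the $2^m$ experiments gives variance $1/(N_0(N_0-1))$.

**Second claim.** With fewer than $2^m$ experiments, there is an $S$ such that no experiment meets $\{W_1,\dots,W_m\}$ exactly in $\mathbf W_S$. Define $\mathcal M_t$ like $\mathcal M$, except that on the event $T^*=S$ the outcome $Y$ is a fresh sign with mean $t$. Then $\psi(\mathcal M_t)=2^{-m}t$.

We show that $\mathcal M_0$ and $\mathcal M$ give the same law in every experiment used. They agree outside the event $T^*=S$. On this event, at least one of two cases occurs:

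- some $W_i$ with $i\in S$ is free, so it equals $-1$ and $A$ does not depend on $a$;
- some $W_i$ with $i\notin S$ is set, so $a$ and $u_i$ enter the variables other than $Y$ only through the product $au_i$.

In both cases $a$ is independent of $b$ and of all recorded variables other than $Y$, taken jointly. So $Y=ab$ is a uniform sign independent of those variables, as it is in $\mathcal M_0$.

Even if $T^*$ were revealed, one sample would carry information only $2^{-m}$ about $t$ at $t=0$. By the Cramér–Rao inequality, an unbiased estimator has variance at least $2^{-2m}/(2^{-m}N)=2^{-m}/N$ in $\mathcal M_0$, and hence in $\mathcal M$. ∎
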